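# Learning to Stay up to Date at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that mirrors online content must schedule its downloads before it knows how often anything changes. Kolobov et al. (2019) showed that, under the harmonic staleness penalty, it can converge to the best memoryless crawl policy. We give an algorithm that competes with *all* policies and converges at the best possible worst-case speed. With bandwidth $R$ and importance scores $\mu_w$ summing to $M$, its regret at every time $T$ is $O(\sqrt{MT/R}\,\sum_w\sqrt{\mu_w})$. The constant is absolute, so the bound is uniform over all change rates and all mixes of observable and unobservable sources. A lower bound matches it up to a constant factor for large $T$, whenever no source holds more than half of the total importance.

## 1. Introduction

Search engines and other *trackers* keep copies of remote sources and refresh them by *crawling*. Bandwidth is limited, so a tracker must divide it according to how much each source matters and how often it changes. The tracker knows the first quantity and has to learn the second.

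Several things make this hard. Most crawls reveal only whether a source has changed at all. A rapidly changing source nearly always answers yes, so routine crawls say exponentially little about its rate. Other sources announce their changes, but reacting to announcements consumes a random amount of bandwidth. Finally, the shared budget lets an error about one source distort the schedules of all the others.

Kolobov et al. (2019) introduced the harmonic staleness objective for this setting. Their LambdaCrawl algorithm is optimal within a class of memoryless policies. Their main learning result (Proposition 9) is that LambdaLearnAndCrawl converges to this restricted optimum, and they left the speed of convergence open. Upadhyay et al. (2020) obtained $O(\sqrt T)$ regret for $n$ sources without change signals. Their benchmark is again memoryless, their algorithm needs known bounds $\Delta_{\min},\Delta_{\max}$ on the rates, and their guarantee contains the factor $e^{n\Delta_{\max}/R}/\Delta_{\min}$.

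This paper determines the minimax regret without these restrictions. Our contributions are:

- An identity that expresses a source's optimal crawl rate through the probability of a change in a window of a particular random length. It gives an estimator whose guarantee is independent of the change rate.
- An algorithm, LambdaProbeAndCrawl, with regret $O(\sqrt{MT/R}\sum_w\sqrt{\mu_w})$ against the best adaptive policy that knows the rates (Theorem 1). It handles mixed observability, needs neither rate bounds nor the horizon, and never overspends its bandwidth.
- A matching lower bound for every importance vector without a dominant source and every observability pattern (Theorem 2).
- A proof that any exponent of $T$ below $1/2$ forces exponential dependence on $\Delta_{\max}$ (Proposition 7).

## 2. Problem formalization

**Sources and observations.** We use the model of Kolobov et al. (2019). The $n$ sources form a set $W=W^-\sqcup W^o$ and change according to independent Poisson processes with unknown rates $\Delta_w\in(0,\infty)$. Source $w$ has known importance $\mu_w>0$, and $M=\sum_w\mu_w$. A crawl of $w\in W^-$ reveals only whether $w$ has changed since its previous crawl. Every change of $w\in W^o$ is signalled immediately. All copies are fresh at time 0.

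**Policies and cost.** A policy is any rule, possibly randomized, that chooses crawl times from the observations so far. Crawls are instantaneous and may coincide. Let $N_w(t)$ count the changes of $w$ since its last crawl, and let $H(k)=\sum_{i=1}^k1/i$, with $H(0)=0$. We call $\int H(N_w(t))\,dt$ the *penalty* of $w$ and set
$$\mathrm{Cost}_T^\pi=\mathbb E\int_0^T\sum_w\mu_wH(N_w(t))\,dt .$$

**Bandwidth.** Let $\kappa_w(t)$ count the crawls of $w$ in $[0,t]$. A policy is *feasible* for horizon $T$ if $\mathbb E\sum_w\kappa_w(T)\le RT$. Our benchmark and lower bounds require only this. Our algorithm satisfies $\sum_w\kappa_w(t)\le Rt$ at all times on every run.

**Regret.** Let $\mathrm{OPT}_T$ be the infimum of $\mathrm{Cost}_T^\pi$ over all feasible policies, including those that know $\vec\Delta$ and $T$. Define
$$\mathrm{Reg}_T^\pi(\vec\Delta)=\mathrm{Cost}^\pi_T-\mathrm{OPT}_T,\qquad \Psi(T)=\sqrt{\frac{MT}{R}}\sum_{w\in W}\sqrt{\mu_w}.$$

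**Problem 1.** *[Learning with no information about the rates]*

INPUT: *bandwidth $R>0$; importance vector $\vec\mu>0$; the sets $W^-,W^o$.*

OUTPUT: *a policy that is feasible for every $\vec\Delta$ and minimizes $\sup_{\vec\Delta}\mathrm{Reg}_T^\pi(\vec\Delta)$.*

## 3. Optimization under known change rates

We first identify the benchmark. Following Whittle (1988), we put a price $\lambda>0$ on crawls. Source $w$ then minimizes its penalty plus $\theta_w=\lambda/\mu_w$ per crawl. We drop the subscript when discussing one source.

### 3.1. Incomplete change observations

Define
$$\varphi(x)=1-\frac{1-e^{-x}}x,\qquad f(x)=\int_0^x\frac{\varphi(u)}u\,du .$$
A gap of length $d$ between crawls has expected penalty $d\,f(\Delta d)$ (Lemma 1 in the Supplement). Periodic crawling at rate $\rho$ therefore costs $f(\Delta/\rho)+\theta\rho$ per unit time. With $y=\theta\Delta$, the minimum is
$$V^-(y)=\min_{a>0}\{f(y/a)+a\}.$$
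The minimizer $r(y)$ is unique and increases from 0 to 1. We set $r(\infty)=1$.

### 3.2. Complete change observations

Crawling at every $k$-th change gives average penalty $\frac1k\sum_{i<k}H(i)=H(k)-1$. For $p\in(0,1]$, let $\gamma(p)=H(k)-kp$ with $k=\lfloor1/p\rfloor$. This function linearly interpolates the points $(1/k,\,H(k)-1)$. Set
$$V^o(y)=\min_{0<p\le1}\{\gamma(p)+yp\}=\min_{k\ge1}\{H(k)-1+y/k\}.$$
Passing from $k$ to $k+1$ changes the last expression by $(k-y)/(k(k+1))$. Hence the set $P(y)$ of minimizing $p$ is $\{1/\lceil y\rceil\}$ for noninteger $y$, and $[1/(y+1),1/y]$ for integer $y$.

### 3.3. Mixed observability

Write $v_w(\theta)$ for $V^-(\theta\Delta_w)$ or $V^o(\theta\Delta_w)$, according to the type of $w$. The optimal crawl rates form the source's *demand*:
$$\mathrm{Dem}_w(\theta,\Delta)=\begin{cases}\{r(\theta\Delta)/\theta\},&w\in W^-,\\ \{p\Delta:p\in P(\theta\Delta)\},&w\in W^o.\end{cases}$$
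Demands are the supergradients of the concave function $v_w$. They are at most $1/\theta$ and nonincreasing in $\theta$, and each jump is filled by an interval.

**Proposition 1.** *For every policy, source $w$ and $\theta>0$,*
$$G_w:=\mathbb E\int_0^TH(N_w(t))\,dt+\theta\big(\mathbb E\kappa_w(T)+1\big)-Tv_w(\theta)\ \ge\ 0 .$$

*Proof.* Deferred to the Supplement. Sources with signals are handled by a potential function. ∎

Let $D(\lambda)=\sum_w\mu_wv_w(\lambda/\mu_w)-\lambda R$. A price $\lambda^*$ is *clearing* if the demands at that price can be chosen to sum to $R$. This forces $\lambda^*\le M/R$. A clearing price exists unless $W^-=\emptyset$ and $R>\sum_w\Delta_w$, in which case $\mathrm{OPT}_T=0$.

**Proposition 2.** *If $\lambda^*$ is clearing and $J^*=D(\lambda^*)$, then $TJ^*-n\lambda^*\le\mathrm{OPT}_T\le TJ^*$.*

*Proof.* Deferred to the Supplement. Periodic and threshold rules give the upper bound. ∎

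This benchmark is strictly stronger than LambdaCrawl's whenever $W^-\neq\emptyset$. Poisson crawling has average penalty $\ln(1+x)$ with $x=\Delta/\rho$ (Kolobov et al., 2019, Proposition 2), and $f(x)<\ln(1+x)$ because $\varphi(u)<u/(1+u)$. For identical sources without signals, the ratio of the two optima is $\ln(1+x)/f(x)$, which tends to 2 as $x\to0$. The policy to which LambdaLearnAndCrawl converges thus has linear regret in our sense.

## 4. Estimating demand

Since the price will depend on the data, we need estimates that are good at many prices simultaneously.

### 4.1. Incomplete change observations

Let $\sigma(t)=e^{-t}t^{\lfloor t\rfloor}/\lfloor t\rfloor!$. This function is continuous and decreases strictly from 1 to 0.

**Proposition 3.** *If $A$ is a random variable with $\mathbb P(A>t)=\sigma(t)$, then $r(y)=\mathbb E[1-e^{-yA}]$ for all $y>0$.*

*Proof.* Deferred to the Supplement. The equation defining $r$ also governs the idle probability of a critically loaded queue. ∎

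So the optimal crawl rate is $1/\theta$ times the probability of a change in a window of length $\theta A$. The tracker can observe a window by crawling at both ends and taking the OR of the bits received after the first of these crawls.

We use quantiles of $A$ in place of samples. Fix $\theta_0>0$ and an integer $m\ge1$. Observe $m-1$ disjoint windows of lengths $\theta_0\,\sigma^{-1}(i/m)$, for $i=1,\dots,m-1$. If $Z$ of them contain a change, define $\hat\Delta\in(0,\infty]$ by
$$r(\theta_0\hat\Delta)=\min\{1,(Z+2)/m\}.\tag{1}$$

**Proposition 4.** *The windows have total length less than $2.1\,m^2\theta_0$. There is a random variable $\chi\ge0$ with $\mathbb E\chi\le2/m$ such that, for all $\theta\ge\theta_0$, the rate $\rho=r(\theta\hat\Delta)/\theta$ satisfies*
$$f(\Delta/\rho)+\theta\rho\le v(\theta)+\chi\sqrt{\theta/\theta_0}.$$

*Proof.* Deferred to the Supplement. We bound the loss by a chi-squared distance. ∎

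### 4.2. Complete change observations

If $K$ changes were signalled in $[0,L]$, we set $\hat\Delta=(K+1)/L$.

**Proposition 5.** *There is a random variable $\xi\ge0$ with $\mathbb E\xi\le2$ such that $|V^o(\theta\hat\Delta)-V^o(\theta\Delta)|\le\xi\sqrt{\theta/L}$ for all $\theta>0$.*

*Proof.* Deferred to the Supplement. The function $V^o$ is Lipschitz in $\sqrt y$. ∎

A threshold rule overspends when changes arrive faster than forecast. We prevent this with a *paced rule*, whose parameters $p\in(0,1]$ and $m\ge1$ are chosen at time $L$. Put $\rho=p\hat\Delta$ and $k_i=\lfloor i/p\rfloor$. Crawl at time $L$. Make the $i$-th further crawl at the first time $L+u$ at which both conditions hold:

1. at least $k_i-k_{i-1}$ changes have occurred since the previous crawl;
2. $i\le\rho u+m+1$.

**Proposition 6.** *Given the history up to time $L$, the paced rule's expected penalty on $[L,L+\ell]$, for $\ell\le L$, is at most $\ell\gamma(p)+\eta L/m$. Here $\eta\ge0$ depends on the history only through $K$, and $\mathbb E\eta\le11$.*

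*Proof.* Deferred to the Supplement. A maximal inequality controls the time spent waiting for condition 2. ∎

## 5. Reinforcement learning with optimal regret

Algorithm 1 works in epochs of doubling length. In each epoch it sets a price, serves the estimated demands, and saves some bandwidth for the next epoch's extra crawls. The price may fall by at most half between epochs, so that earlier measurements remain useful. Let $\omega(s)=\min\{s,\sqrt s\}$.

---

**Algorithm 1:** LambdaProbeAndCrawl (Problem 1)

Set $\Lambda=17M/R$, $\lambda_{-1}=2\Lambda$, and $\hat\Delta_w=\infty$ for $w\in W^-$. Do not crawl before time $1/R$. For $j=0,1,\dots$, let $L=L_j=2^j/R$ and run epoch $[L,2L)$ as follows.

1. For $w\in W^o$, compute $\hat\Delta_w$ as in Section 4.2.
2. At price $\lambda$, let $\theta_w=\lambda/\mu_w$ and $s_w=L/\theta_w$. Source $w$ *requests* $\rho_w+16\,\omega(s_w)/L$, where $\rho_w\in\mathrm{Dem}_w(\theta_w,\hat\Delta_w)$.
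3. If the requests at price $\lambda_{j-1}/2$ can total at most $R$, let $\lambda_j=\lambda_{j-1}/2$. Otherwise let $\lambda_j$ be a higher price at which they can total exactly $R$. Fix the corresponding $\theta_w,s_w,\rho_w$, and let $m_w=\lceil\sqrt{s_w}\rceil$.
4. Call $w$ *active* if $s_w\ge1$. Only active sources are crawled.
   - For $w\in W^-$, crawl at times $L,\ L+1/\rho_w,\ L+2/\rho_w,\dots$ Also observe the windows of Section 4.1, placed consecutively from time $L$, with $m=m_w$ and $\theta_0=\theta_w/9$.
   - For $w\in W^o$, run the paced rule with $p=\rho_w/\hat\Delta_w$ and $m=m_w$.
5. At time $2L$, update $\hat\Delta_w$ for $w\in W^-$ by Equation 1. An inactive source has $m_w=1$ and gets $\hat\Delta_w=\infty$.

---

The windows fit in the epoch, since $m_w^2\le4s_w$ for an active source and $2.1\cdot4/9<1$. Step 3 is a monotone search in one variable, which we assume is solved exactly. It runs only logarithmically many times.

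**Theorem 1.** *LambdaProbeAndCrawl makes at most $Rt$ crawls by time $t$, for every $t$ and on every run. For all $R,\vec\mu,W^-,W^o$, all $\vec\Delta\in(0,\infty)^W$ and all $T>0$,*
$$\mathrm{Reg}_T(\vec\Delta)\le5000\,\Psi(T).$$

*Proof.* Deferred to the Supplement. Propositions 4–6 bound each source's loss at the chosen price. Comparing consecutive epochs bounds the value of unused bandwidth. ∎

We have not optimized the constant. Since $\Psi(T)\le MT\sqrt{n/(RT)}$, a budget of $O(n/\epsilon^2)$ crawls brings the importance-weighted average penalty within $\epsilon$ of the optimum, whatever the change rates.

## 6. Limits on learning speed

Here a *learner* is any policy that may know $T$, does not know $\vec\Delta$, and is feasible for every $\vec\Delta$.

**Theorem 2.** *Suppose $\max_w\mu_w\le M/2$. For every $R$, $T$, partition $W^-\sqcup W^o$ and learner, some $\vec\Delta$ has*
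$$\mathrm{Reg}_T(\vec\Delta)\ge\frac{\Psi(T)}{880}-\frac{2nM}R .$$

*Proof.* Deferred to the Supplement. Sources without signals are hard when they rarely change. Sources with signals are hard when two thresholds nearly tie. ∎

The value of Problem 1 is therefore $\Theta(\Psi(T))$ once $RT$ exceeds an absolute constant times $n^2M/(\sum_w\sqrt{\mu_w})^2$. For equal importances, this is a constant number of crawls per source. Some condition on $\vec\mu$ is needed, because a lone source without signals requires no learning.

A much better dependence on $T$ is impossible even without signals and without slowly changing sources.

**Proposition 7.** *Take two sources in $W^-$, with $\vec\mu=(1,1)$ and $R=2$. There is an absolute $c>0$ such that, for all large $T$, every learner has regret at least $c\sqrt T/\ln T$ for some rates in $[8\ln T,10\ln T]$.*

*Proof.* Deferred to the Supplement. Only wastefully short gaps between crawls carry appreciable information. ∎

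Taking $T=e^{\Delta_{\max}/10}$ shows that a guarantee $C(\Delta_{\max})\,T^\alpha$ with $\alpha<1/2$ requires $C(\Delta_{\max})=e^{\Omega(\Delta_{\max})}$.

## 7. Related work

**Scheduling with a known model.** The benefit of evenly spaced crawls is classical (Cho & Garcia-Molina, 2003a). Azar et al. (2018) optimize Poisson policies for binary freshness and derandomize them. Busa-Fekete et al. (2025) derive optimal threshold policies for binary freshness with noisy signals. Section 3 adapts these structural ideas to the harmonic penalty.

**Learning to crawl.** The closest works are Kolobov et al. (2019) and Upadhyay et al. (2020). The latter analyze explore-then-commit for binary freshness and extend the analysis to the harmonic penalty. Cho & Garcia-Molina (2003b) and Avrachenkov et al. (2020) study estimation of the change rates themselves. Kolobov et al. (2020) prove $O(T^{2/3})$ regret against periodic policies, and use randomly timed probes to obtain unbiased gradients, an idea related to our windows. Their model allows adversarial costs, but requires bounded costs that are observed at each crawl. Neither requirement holds here.

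**Techniques.** The queueing transform behind Proposition 3 is classical (Beneš, 1957; Takács, 1967). Our contribution there is its connection to optimal crawl rates. Add-constant estimators under chi-squared loss are studied by Kamath et al. (2015). Doubling epochs and token-bucket pacing are standard. The lower bounds use the methods of Assouad and Le Cam (see Tsybakov, 2009).

## 8. Conclusion

Under the harmonic penalty, a tracker can learn to match every adaptive policy at a speed that is independent of the change rates. When no source dominates, we have determined this speed up to a constant factor. Our results are theoretical and assume stationary rates. Smaller constants and guarantees for drifting rates remain open.

# SUPPLEMENT

## 9. Proofs

**Lemma 1.**

*(a) A gap of length $d$ has expected penalty $d\,f(\Delta d)$. Its second derivative in $d$ is $(1-e^{-\Delta d})/d$.*

*(b) $r(y)=\varphi(x)=y/x$, where $x>0$ solves $y=x-1+e^{-x}$. Moreover, $y/(1+y)\le r(y)\le\sqrt{y/2}$ and $V^-(y)\le\sqrt{2y}$.*

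*(c) Both $V^-(y)$ and $V^o(y)$ are at least $\ln(1+y)-1$.*

*Proof.* (a) Let $I(x)=\mathbb EH(N)$ for $N\sim\mathrm{Poisson}(x)$. Then $I'(x)=\mathbb E\frac1{N+1}=(1-e^{-x})/x$. Differentiation gives $f=I-\varphi$, and so $(xf(x))'=I(x)$. Thus $\int_0^dI(\Delta t)\,dt=d\,f(\Delta d)$, and both claims follow.

(b) Since $\varphi(x)=\int_0^1(1-e^{-xu})\,du$, the function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(x)\le\min\{1,x/2\}$. The derivative of $f(y/a)+a$ is $1-\varphi(y/a)/a$, which increases from $-\infty$ to 1. Its zero satisfies $r=\varphi(x)$ with $x=y/r$, that is, $y=x\varphi(x)=x-1+e^{-x}$. The three bounds follow from $x\le y+1$, from $r^2\le rx/2$, and from $f(x)\le x/2$.

(c) We have $I'(x)\ge1/(1+x)$, so $f(x)\ge\ln(1+x)-1$. Also $H(k)\ge\ln(1+k)$. Finally, $\ln(1+x)+y/x\ge\ln(1+y)$ for all $x>0$. ∎

**Lemma 2.** *Start fresh and crawl at the changes numbered $k_i=\lfloor i/p\rfloor$, $i\ge1$. The expected penalty over time $\ell$ is at most $\ell\gamma(p)$.*

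*Proof.* Let $k=\lfloor1/p\rfloor$, so each $k_i-k_{i-1}$ is $k$ or $k+1$. Let $b_q$ be the number of pending changes after change $q$ and any crawl it triggers, with $b_0=0$.

The numbers $H(k)-H(b)$, for $0\le b\le k$, are decreasing, sum to $k$, and end with 0. So a complete cycle contributes $k$ to $\sum_q(H(k)-H(b_q))$, and its first $d\le k$ states contribute at least $d$. Write any $Q\ge0$ as $k_i+d$ with $0\le d<k_{i+1}-k_i$. Since $pk_i\le i$ and $kp\le1$,
$$\sum_{q<Q}\big(H(k)-H(b_q)\big)\ge ki+d\ge kpQ .$$
Hence $\sum_{q<Q}H(b_q)\le Q\gamma(p)$.

Let $Y(t)$ count changes. The expected time in $[0,\ell]$ with $Y(t)=q$ is $\mathbb P(Y(\ell)>q)/\Delta$. The expected penalty is therefore $\Delta^{-1}\mathbb E\sum_{q<Y(\ell)}H(b_q)\le\ell\gamma(p)$. ∎

**PROOF OF PROPOSITION 1.** Let $w\in W^-$. Its crawls cut $[0,T]$ into $\kappa_w(T)+1$ gaps. The tracker sees none of the changes of $w$ during a gap, so the gap's length is independent of the changes of $w$ after its start. By Lemma 1(a),
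$$G_w=\mathbb E\sum_{\text{gaps }d}\psi(d),\qquad\psi(d)=d\,f(\Delta d)+\theta-d\,v(\theta).\tag{2}$$
Taking $a=\theta/d$ in the definition of $V^-$ shows that $\psi\ge0$.

Let $w\in W^o$, write $v=v(\theta)$, and put $h(N)=\Delta^{-1}\sum_{i<N}(v-H(i))_+$. If $k$ is the number of $i\ge0$ with $H(i)<v$, then
$$0\le h\le k\,(v-H(k)+1)/\Delta\le\theta,$$
by the definition of $V^o$. Changes raise $h(N_w(t))$ at expected rate $(v-H(N_w(t)))_+$. Each crawl lowers it by at most $\theta$. It starts at 0 and ends at most at $\theta$. Thus $\mathbb E\int_0^T(v-H(N_w(t)))\,dt\le\theta(\mathbb E\kappa_w(T)+1)$. ∎

**PROOF OF PROPOSITION 2.** Evaluate $G_w$ at $\theta_w=\lambda^*/\mu_w$. By the definition of $G_w$, every feasible policy satisfies
$$\mathrm{Cost}_T\ge TJ^*+\sum_w\mu_wG_w-n\lambda^*,$$
which gives the lower bound.

For the upper bound, choose demands $\rho_w$ summing to $R$. Crawl $w\in W^-$ at the positive multiples of $1/\rho_w$. For $w\in W^o$, draw a minimizing threshold $k$ once, with $\mathbb E[1/k]=\rho_w/\Delta_w$, and crawl at every $k$-th change. This policy is feasible. By Lemmas 1 and 2 and the monotonicity of $f$, its cost is at most $T\sum_w\mu_w(v_w(\theta_w)-\theta_w\rho_w)=TJ^*$. ∎

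We will use the following consequence. For every feasible policy, at a clearing price,
$$\mathrm{Reg}_T\ge\sum_w\mu_wG_w-nM/R.\tag{3}$$

**PROOF OF PROPOSITION 3.** Let $Y$ be a unit-rate Poisson process. The ballot theorem (Takács, 1967) states that
$$\mathbb P\big(Y(u)\le u\text{ for all }u\le t\mid Y(t)=k\big)=(1-k/t)_+ .$$
Averaging over $k$ gives a telescoping sum equal to $\sigma(t)$.

Let $Q_t=\sup_{u\le t}\{Y(t)-Y(u)-(t-u)\}$. This process jumps by 1 at the points of $Y$ and falls at unit speed while positive. By time reversal, $\mathbb P(Q_t=0)=\sigma(t)$. Take $x$ as in Lemma 1(b) and let $g(t)=\mathbb Ee^{-xQ_t}$. Then
$$g'=x(g-\sigma)+(e^{-x}-1)g=yg-x\sigma .$$
Integrating $(e^{-yt}g)'$ over $[0,\infty)$ gives $1=x\int_0^\infty e^{-yt}\sigma(t)\,dt$. Hence $\mathbb E[1-e^{-yA}]=y\int_0^\infty e^{-yt}\sigma(t)\,dt=y/x=r(y)$. ∎

**PROOF OF PROPOSITION 4.** Write $\chi(a,b)=(a-b)^2/a$.

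*Window lengths.* Proposition 3 and Lemma 1(b) give $(1-e^{-1})\sigma(t)\le r(1/t)\le(2t)^{-1/2}$. So $\sigma^{-1}(i/m)\le1.26\,m^2/i^2$, and these values sum to less than $2.1\,m^2$.

*Loss from a wrong rate.* Let $b=r(y)$, so that $\varphi(y/b)=b$. By concavity, $\varphi(y/u)\ge b^2/u$ for $u\ge b$, and the reverse inequality holds for $u\le b$. For $a$ on either side of $b$,
$$f(y/a)+a-V^-(y)=\int_b^a\Big(1-\frac{\varphi(y/u)}u\Big)du\le\int_b^a\Big(1-\frac{b^2}{u^2}\Big)du=\chi(a,b).\tag{4}$$

*Accuracy at $\theta_0$.* Now let $y=\theta_0\Delta$, $b=r(y)$ and $a=r(\theta_0\hat\Delta)$. The function $F(u)=1-e^{-y\sigma^{-1}(u)}$ decreases from 1 to 0, and $\int_0^1F=b$ by Proposition 3. Hence $\nu:=\mathbb EZ=\sum_{i=1}^{m-1}F(i/m)$ lies in $[mb-1,mb]$. As $Z$ is a sum of independent indicators,
$$\mathbb E\frac1{Z+2}=\int_0^1t\,\mathbb Et^Z\,dt\le\int_0^1e^{(\nu+1)(t-1)}\,dt\le\frac1{mb}.$$
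Expanding the square gives $\mathbb E\chi((Z+2)/m,b)\le(b+2/m)-2b+b=2/m$. Clipping at 1 cannot increase this, because $\chi(\cdot,b)$ is increasing on $[b,\infty)$. We take $\chi=\chi(a,b)$.

*Other prices.* In terms of the variable $x$ of Lemma 1(b),
$$\frac{d\ln r}{d\ln y}=\frac1x-\frac1{e^x-1}.$$
This decreases from $1/2$ to 0, since its derivative in $x$ is $(2\sinh(x/2))^{-2}-x^{-2}<0$. For $\theta\ge\theta_0$, put $a'=r(\theta\hat\Delta)$ and $b'=r(\theta\Delta)$. It follows that $a'\le a\sqrt{\theta/\theta_0}$, and that $b'/a'$ lies between 1 and $b/a$. Both facts also hold when $\hat\Delta=\infty$. Therefore
$$\chi(a',b')=a'(1-b'/a')^2\le\chi\sqrt{\theta/\theta_0},$$
and Equation 4 finishes the proof. ∎

**PROOF OF PROPOSITION 5.** Let $\nu=\Delta L$. For $K\sim\mathrm{Poisson}(\nu)$,
$$\mathbb E\frac\nu{K+1}\le1,\qquad\mathbb E\frac{(K+1-\nu)^2}{K+1}\le(\nu+1)-2\nu+\nu=1.\tag{5}$$
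The slope of $V^o$ is $1/\lceil y\rceil\le y^{-1/2}$, so the claimed inequality holds with $\xi=2|\sqrt{K+1}-\sqrt\nu|$. Since $\xi^2\le4(K+1-\nu)^2/(K+1)$, we get $\mathbb E\xi\le2$. ∎

**PROOF OF PROPOSITION 6.** Say the rule is *waiting* when condition 1 holds and condition 2 fails. By the strong Markov property, we may generate the changes after time $L$ from two independent Poisson processes of rate $\Delta$. The first, $Y$, runs only outside waits, and the second runs only during waits. Given the history at time $L$, the waits are determined by $Y$.

With the waits cut out, the source evolves as in Lemma 2. The expected penalty outside waits is thus at most $\ell\gamma(p)$.

Let $X=\sup_{t\le L}(Y(t)-\hat\Delta t)$. Suppose that at time $L+u\le2L$ the rule is waiting to make crawl $i$, and that it has spent time $t$ outside waits. Then $Y(t)=k_i$, so $i<pY(t)+1$ and
$$u<\frac{i-m-1}\rho<\frac{pY(t)-m}\rho .$$
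The time waited so far is $u-t<(X-m/p)/\hat\Delta$. The total waiting time is therefore at most
$$\frac{(X-m/p)_+}{\hat\Delta}\le\frac{pX^2}{4m\hat\Delta}.$$

A wait begins with at most $\lfloor1/p\rfloor+1\le2/p$ pending changes. It lasts at most $1/\rho$, because crawl $i-1$ obeyed condition 2. Since $H(N)\le N$, the expected penalty rate during a wait, given $Y$, is at most $(2+\Delta/\hat\Delta)/p$.

Let $\nu=\Delta L$. Doob's $L^2$ inequality gives $\mathbb E[X^2\mid\text{history}]\le8\nu+2(\nu-K-1)_+^2$. So the expected penalty during waits is at most $\eta L/m$, where
$$\eta=\Big(2+\frac\nu{K+1}\Big)\frac{8\nu+2(\nu-K-1)_+^2}{4(K+1)}.$$
For any $g\ge0$, shifting the Poisson sum by two terms gives
$$\mathbb E\frac{\nu^2g(K+2)}{(K+1)^2}\le2\,\mathbb E\frac{\nu^2g(K+2)}{(K+1)(K+2)}\le2\,\mathbb Eg(K).$$
Taking $g=1$ yields $\mathbb E[\nu^2/(K+1)^2]\le2$. Taking $g(z)=(\nu+1-z)^2$ yields $\mathbb E[\nu(\nu-K-1)_+^2/(K+1)^2]\le2(\nu+1)/\nu\le4$ for $\nu\ge1$, and this expectation is 0 for $\nu<1$. Together with Equation 5, we get $\mathbb E\eta\le(16+4+16+8)/4=11$. ∎

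**PROOF OF THEOREM 1.** Each request is at most $17/\theta_w$, so the requests total at most $17M/\lambda$. Hence $\lambda_0=\Lambda$, and $\lambda_{j-1}/2\le\lambda_j\le\Lambda$ for all $j$.

*Step 1: bandwidth.* No source is active in epoch 0. In the first $u$ time units of a later epoch, an active source makes at most $\rho u+m+2$ crawls. Its values of $s$ in this epoch and $s'$ in the previous one satisfy $s\le4s'$. Thus
$$m+2\le4\sqrt s=4\,\omega(s)\le16\,\omega(s').$$
The extra $m+2$ crawls are therefore covered by the second term of the source's request in the previous epoch. Requests total at most $R$ in every epoch, so at most $Rt$ crawls occur by time $t$.

*Step 2: the benchmark.* Under any policy, a source's expected penalty plus $\theta\,\mathbb E\kappa_w(T)$ is at least $Tv(\theta)-2\sqrt{\theta T}$. For $\theta\le T$, this follows from Proposition 1. For $\theta>T$, apply Proposition 1 with $T$ in place of $\theta$. Then use $v(\theta)\le v(T)+\ln(\theta/T)$, which holds because demands are at most $1/\theta$, and $1+\ln z\le2\sqrt z$.

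Summing over sources, and writing $\bar D=\sup_{0<\lambda\le\Lambda}D(\lambda)$, we obtain
$$\mathrm{OPT}_T\ge T\bar D-2\sqrt{17}\,\Psi(T).\tag{6}$$

*Step 3: accuracy of the plan.* Fix a source, active or not, and an epoch. Let $c=f(\Delta/\rho)$ if the source is in $W^-$, and $c=\gamma(\rho/\hat\Delta)$ if it is in $W^o$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le9$ such that
$$c+\theta\rho\le v(\theta)+\xi\sqrt{\theta/L},\qquad c+\theta'\rho\ge v(\theta')-\xi\sqrt{\theta'/L}\quad\text{for all }\theta'>0.\tag{7}$$

For $W^o$, we have $c+\theta'\rho\ge V^o(\theta'\hat\Delta)$ with equality at $\theta'=\theta$, so Proposition 5 gives both inequalities.

For $W^-$, the second inequality holds by the definition of $v$. For the first, apply Proposition 4 with the previous epoch's $\theta_0\le\theta$ and $m\ge\sqrt{s'}$. Take $\xi=\chi\sqrt{L/\theta_0}=\chi\sqrt{18s'}$. Its expectation, given the history at the start of the previous epoch, is at most $2\sqrt{18}<9$. In epoch 0 we have $\theta\rho=1$ and $\theta>L$, so $\xi=1$ works by Equation 4.

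*Step 4: cost of an epoch.* Define
$$\Phi_j=\sqrt{\Lambda L_j}\sum_w\sqrt{\mu_w}=\sqrt{17}\,\Psi(L_j),\qquad a_j=\lambda_jL_j\Big(R-\sum_w\rho_w\Big)\ge0 .$$
Let $\ell\le L$ be the length of the part of epoch $j$ before $T$.

Condition on the history at time $L$. An active source in $W^-$ has gaps of length at most $1/\rho$, so its expected penalty is at most $\ell c$. An active source in $W^o$ has expected penalty at most $\ell c+\eta\sqrt{\theta L}$, by Proposition 6. By Equation 7, either one exceeds $\ell(v(\theta)-\theta\rho)$ by at most $(\xi+\eta)\sqrt{\Lambda L/\mu}$, where $\eta=0$ on $W^-$. In both cases $\mathbb E(\xi+\eta)\le13$.

For inactive sources, let $Y(t)$ count all changes in $[0,t]$, and put $\zeta(t)=(1+Y(t))/(1+\Delta t)$, which has mean 1. Whenever $t\le2\theta$, Lemma 1(c) gives, on every run,
$$H(N(t))\le1+\ln(1+Y(t))\le\ln(1+\Delta t)+\zeta(t)\le v(\theta)+2+\zeta(t).\tag{8}$$
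This applies throughout an inactive epoch, since then $L<\theta$. As $\theta\rho\le1$, the penalty exceeds $\ell(v(\theta)-\theta\rho)$ by at most $\int_L^{2L}(3+\zeta(t))\,dt$, which has mean $4L$. Inactivity is possible only if $L<\Lambda/\mu$, so its expected contribution is at most $4\sqrt{\Lambda L/\mu}$.

Finally, $\sum_w\mu_w(v_w(\theta_w)-\theta_w\rho_w)=D(\lambda_j)+a_j/L$. The epoch's expected cost before $T$ is thus at most
$$\ell\bar D+\mathbb Ea_j+17\,\Phi_j.\tag{9}$$

*Step 5: unused bandwidth.* We have $a_0\le\Lambda\le\sqrt{17}\,\Phi_0$. Let $j\ge1$. If the requests total exactly $R$, then $a_j=16\lambda_j\sum_w\omega(s_w)\le16\,\Phi_j$.

Otherwise $\lambda_j=\lambda_{j-1}/2$. Let $c',\rho',\xi'$ be a source's quantities in epoch $j-1$, whose parameters are $2\theta$ and $L/2$. Equation 7 for the two epochs gives
$$c+\theta\rho\le c'+\theta\rho'+(\xi+\sqrt2\,\xi')\sqrt{\theta/L},$$
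$$c'+2\theta\rho'\le c+2\theta\rho+(\sqrt2\,\xi+2\xi')\sqrt{\theta/L}.$$
Adding them yields $\theta(\rho'-\rho)\le4(\xi+\xi')\sqrt{\theta/L}$. Since $\lambda_jL_j=\lambda_{j-1}L_{j-1}$,
$$a_j-a_{j-1}=L\sum_w\mu_w\theta_w(\rho_w'-\rho_w)\le4\sum_w(\xi_w+\xi_w')\sqrt{\Lambda\mu_wL}.$$
Combining the two cases gives $\mathbb Ea_j\le\mathbb Ea_{j-1}+88\,\Phi_j$. The $\Phi_j$ grow by factors of $\sqrt2$, so $\sum_{i\le j}\Phi_i\le3.42\,\Phi_j$ and $\mathbb Ea_j\le301\,\Phi_j$.

*Step 6: summation.* Before time $1/R$, Equation 8 at price $\Lambda$ bounds the expected cost rate by $D(\Lambda)+20M$. Also $20M\min\{T,1/R\}\le20\,\Psi(T)$. Adding Equation 9 over the epochs with $L_j<T$ and subtracting Equation 6,
$$\mathrm{Reg}_T\le\big(20+\sqrt{17}\,(318\cdot3.42+2)\big)\Psi(T)<5000\,\Psi(T).\qquad∎$$

**PROOF OF THEOREM 2.** Let $\bar\theta_w=M/(R\mu_w)$. For $U\subseteq W$, write $\mu(U)=\sum_{w\in U}\mu_w$ and $z(U)=\sum_{w\in U}\sqrt{\mu_w}$.

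*Choosing test sources.* Rank each of $W^-$ and $W^o$ by decreasing importance. Let $U_1$ consist of the first source of $W^-$, $U_2$ of the even-ranked sources of $W^-$, and $U_3$ of the even-ranked sources of $W^o$. Some of these sets may be empty. Each has importance at most $M/2$, and $\mu(U_3)\le\mu(W^o\setminus U_3)$.

Let $W'$ be $W$ without the first source of $W^o$. Then $z(W')\le z(U_1)+2z(U_2)+2z(U_3)$. Also $z(W')\ge\sqrt{M/2}$, so $z(W)\le2z(W')$. Hence one of the three sets, which we call $U$, has $z(U)\ge z(W)/10$.

We will fix the rates outside $U$ and give each $w\in U$ two possible rates. Fix the choices for the other sources, and let $G_w^0,G_w^1$ be the two resulting values of $G_w$, each at a clearing price of its own instance. We will show that
$$G^0_w+G^1_w\ge\sqrt{\bar\theta_wT}/44\qquad\text{whenever }T\ge\bar\theta_w.\tag{10}$$
Given this, choose the rates in $U$ independently and uniformly. Since $G_w\ge0$, the mean of $G_w$ is at least $(\sqrt{\bar\theta_wT}-\bar\theta_w)/88$ for every $w\in U$. Averaging Equation 3 then proves the theorem.

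*Case $U\subseteq W^-$.* Give each $w\notin U$ the rate $4/\bar\theta_w$. At price $\lambda=M/(4R)$ these sources have $y=1$, so each demands at least $\mu_w/(2\lambda)$. Together they demand at least $R$, and the sources in $U$ demand a positive amount. Thus every clearing price has $\theta_w\in[\bar\theta_w/4,\bar\theta_w]$.

Give $w\in U$ the rate $\delta/T$ or $1/T$, where $\delta=10^{-8}$. Consider a reference run in which $w$ never changes, and let $q$ be its expected number of gaps for $w$.

At rate $\delta/T$, the true run equals the reference run with probability $e^{-\delta}$. By Lemma 1(b),
$$G^0_w\ge\tfrac14\bar\theta_we^{-\delta}q-\sqrt{2\delta\bar\theta_wT}.$$

At rate $1/T$, the first change of $w$ is independent of the reference run and has density at least $1/(eT)$ on $[0,T]$. The two runs agree until the next crawl of $w$, and until then the penalty rate is at least 1. If $d_i$ are the reference gaps, the Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sum_id_i^2\ge T^2/q$. Therefore
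$$G^1_w\ge\frac1{eT}\,\mathbb E\sum_i\frac{d_i^2}2-\sqrt{2\bar\theta_wT}\ge\frac T{2eq}-\sqrt{2\bar\theta_wT}.$$

If $q\le\sqrt{T/\bar\theta_w}/(4e)$, then $G_w^1\ge(2-\sqrt2)\sqrt{\bar\theta_wT}$. Otherwise $G_w^0\ge\big(e^{-\delta}/(16e)-\sqrt{2\delta}\big)\sqrt{\bar\theta_wT}$, and this coefficient exceeds $1/44$. This proves Equation 10.

*Case $U\subseteq W^o$.* Set $\lambda=3M/(4R)$ and specify the rates through $y_w=\theta_w\Delta_w$:

- on $W^-$, take $r(y_w)=3/4$;
- on $W^o\setminus U$, take $y_w=1$;
- on $U$, take $y_w=1\mp\epsilon_w$, where $\epsilon_w=\sqrt{\theta_w/(32T)}$ if $T\ge\bar\theta_w$ and $\epsilon_w=0$ otherwise.

Sources in $U$ have $\theta_w\rho_w\in[1/2,1]$. Sources in $W^o\setminus U$ can take any value in that interval, and their total importance is at least $\mu(U)$. So $\sum_w\mu_w\theta_w\rho_w$ can always be made equal to $3M/4$. Hence $\lambda$ is clearing in every instance.

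Fix $w\in U$, and let $S$ be the time it spends stale in $[0,T]$. Its penalty is at least $S$. The expected number of changes that find it fresh is $\Delta(T-\mathbb ES)$, and this is at most $\mathbb E\kappa_w(T)+1$. Therefore
$$G_w\ge\mathbb ES+y\,(T-\mathbb ES)-TV^o(y).$$
The thresholds $k=1$ and $k=2$ give $V^o(1-\epsilon)\le1-\epsilon$ and $V^o(1+\epsilon)\le1+\epsilon/2$. Hence
$$G^0_w\ge\epsilon\,\mathbb E^0S,\qquad G_w^1\ge\epsilon\,(T/2-\mathbb E^1S).$$

The two Poisson processes on $[0,T]$ have means $\nu_0,\nu_1=(1\mp\epsilon)T/\theta$. Their KL divergence is at most $(\nu_1-\nu_0)^2/\nu_1\le1/8$. Pinsker's inequality gives $|\mathbb E^1S-\mathbb E^0S|\le T/4$. So $G_w^0+G_w^1\ge\epsilon T/4\ge\sqrt{\bar\theta_wT}/27$ when $T\ge\bar\theta_w$, which proves Equation 10. ∎

**PROOF OF PROPOSITION 7.** Let $g$ be 2 plus the supremum of the learner's regret over the stated rates. By Equation 3, $G_1+G_2\le g$ on all these instances. We may assume $g\le\sqrt T$.

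Let $\Delta_0=8\ln T$ and $\Delta_1=(1+\delta)\Delta_0$, where $\delta=c_1/\sqrt g$ and $c_1\le1/4$ is a small absolute constant. Compare the instances $(\Delta_0,\Delta_1)$ and $(\Delta_1,\Delta_0)$. They share a clearing price $\theta$, and $\theta\in[1/2,1]$ by Lemma 1(b). The optimal periods at the two rates satisfy
$$\tau_i=\theta+\frac{1-e^{-\Delta_i\tau_i}}{\Delta_i}\in[1/2,2].$$
Since $e^{-\Delta_0\tau_0}\le T^{-4}$, for large $T$ we have $\tau_0-\tau_1\ge2\beta$, where $\beta=\delta/(4\Delta_0)$.

At rate $\Delta_i$, the function $\psi_i$ of Equation 2 is convex and nonnegative, and it vanishes at $\tau_i$. By Lemma 1(a), $\psi_i''\ge1/4$ on $[1/4,3]$. It follows that
$$\psi_i(d)\ge\frac1{128}\quad(d\le1/4),\qquad\frac{\psi_i(d)}d\ge\frac{\min\{(d-\tau_i)^2,1/16\}}{24}\quad(d>0).\tag{11}$$
Thus the two sources together have at most $128g$ gaps of length at most $1/4$ in expectation. They have at most $8T$ longer gaps.

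For a gap of length $d$, put $x=\Delta_0d$. The KL divergence between the two laws of the observed bit, in either order, is at most their chi-squared divergence. For an absolute constant $C$, that is at most
$$\frac{\delta^2x^2e^{-2x}}{e^{-(1+\delta)x}(1-e^{-x})}\le C\delta^2e^{-x/2}.$$
The longer gaps have $e^{-x/2}\le1/T$. By the chain rule, the divergence between the full observation histories, including the learner's random seed, is at most $C\delta^2(128g+8)$. We choose $c_1$ to make this at most $1/2$. The total variation distance is then at most $1/2$.

Let $\bar d=T/(\kappa_1(T)+1)$ be the mean gap of the first source. The events $|\bar d-\tau_i|<\beta$, for $i=0,1$, are disjoint. So for some $i$, when the first source has rate $\Delta_i$, we have $|\bar d-\tau_i|\ge\beta$ with probability at least $1/4$. Jensen's inequality and Equations 2 and 11 give
$$g\ge G_1\ge T\,\mathbb E\frac{\psi_i(\bar d)}{\bar d}\ge\frac{T\beta^2}{96}=\frac{c_1^2\,T}{1536\,g\,\Delta_0^2}.$$
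Hence $g=\Omega(\sqrt T/\ln T)$. ∎
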